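# A MAXIMUM PRINCIPLE WITH SHARP DEFECT FOR VOLTERRA EQUATIONS WITH IMPULSES AND STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Volterra integral equation whose control is switched at prescribed times, each switching producing an impulse that depends on the old and the new control value. The control sets are arbitrary, and any family of inequality state constraints is allowed. We assume uniform continuity of the kernels in the outer time variable and of the state derivatives in the state, but no convexity or smoothness in the control. We prove that an optimal policy maximizes the Hamiltonian over all policies up to an explicit defect. For $N$ steps of influence $O(1/N)$, we determine the worst-case defect up to constant factors, for every pair of moduli of continuity. With $\beta$-Hölder kernels and Lipschitz state derivatives, its order is $N^{-(1+2\beta)/(4+4\beta)}$ for $\beta\le 1/2$ and $N^{-1/3}$ for $\beta\ge1/2$. Without constraints, our theorem contains the variational inequality of Belbas and Schmidt.

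## 1. Introduction.

The purpose of this paper is to compare an optimal policy of an impulsive Volterra equation with all other policies by means of the Hamiltonian. The controls are piecewise constant and the switching times are prescribed. The control may range over any set, in particular a finite one, and the state may be subject to inequality constraints at all times.

The model is due to Belbas and Schmidt. Their maximum principle [BS1, Theorem 6.1] is a variational inequality for the unconstrained problem, and [BS2] adds stationarity conditions for the impulse times. The inequality requires derivatives in the control, and it is void when the control set is finite. Conditions of the same gradient type are known for sampled-data differential equations [BT]. True maximum conditions for Volterra equations, also with state constraints or singular kernels, are proved in [BV, LY, MO] for measurable controls without impulses.

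For discrete controls, an exact maximum condition generally needs convexity [H]. The closest earlier results without convexity are the quasi-maximum principle of Gabasov and Kirillova [GK] and the approximate maximum principle of Mordukhovich and Shvartsman [M, MS1, MS2]. They concern finite-difference systems with finitely many endpoint constraints, and give a maximum condition at each step with an error that vanishes with the mesh.

Two features separate our problem from those. First, an impulse depends on two consecutive control values, so every passage from one policy to another has a price. Second, a running constraint sees the whole past through a kernel that may be rough. We determine the joint effect of these features.

Let $\chi$ be a modulus of continuity of the kernels in the outer time variable, and $\omega$ one of the state derivatives. Let $\eta$ bound the influence of the control during one step. Put

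$$D(K):=\frac1K+\int_0^1\chi\Big(\frac{e^{-Kr^2}}{K}\Big)dr,\qquad \delta(\eta):=\inf_{K\in\mathbb N,\ 0<\theta\le1}\Big[D(K)+\omega(\theta)+\frac{K\eta}{\theta}\Big].\tag{1.1}$$

Since $D(K)\to0$ as $K\to\infty$, we have $\delta(\eta)\to0$ as $\eta\to0$. Under conditions (C1)–(C3) below, Theorem 6.1 gives normalized multipliers for which the maximum condition holds up to $C\delta(\eta)$, among all policies at bounded distance from the optimal one. The constant does not depend on the number of impulses or of constraints. This estimate is informative when $\eta$ is small. Theorem 7.1 shows, by examples depending on $N$, that its order is optimal for every $\chi$ and $\omega$. For unconstrained problems Theorem 6.1 has a finer form, which yields the condition of [BS1] with no smallness assumption.

The idea that many small summands produce approximate convexity goes back to the Shapley–Folkman lemma; see [AE], and [SBD] for the rounding of relaxed controls. We need an infinite-dimensional version for coupled summands, and derive it from an approximate form of the Hobby–Rice theorem [HR]. Here we borrow three techniques of discrepancy theory: partial coloring [SP, LM], its combination with chaining [MA, ME], and the successive halving of dyadic weights [LSV].

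Sections 3 and 4 treat the linear and the variational equations, and section 5 the splicing of policies. The maximum principle is proved in section 6 and its sharpness in section 7. Section 8 specializes the results to impulsive differential equations.

## 2. Statement of the problem.

We normalize the horizon to $[0,1]$ and fix $0=\tau_0<\tau_1<\dots<\tau_N<\tau_{N+1}=1$. Let $U_1,\dots,U_{N+1}$ be nonempty sets. A *policy* is an element $\mathbf a=(a_1,\dots,a_{N+1})$ of their product, and its control is $u(t)=a_i$ on $(\tau_{i-1},\tau_i]$. The state $x(s)\in\mathbb R^n$ satisfies

$$x(s)=h(s)+\int_0^sf(s,t,x(t),u(t))\,dt+\sum_{i:\,0<\tau_i<s}G(s,\tau_i,x(\tau_i^-),a_i,a_{i+1}).\tag{2.1}$$

The problem is to minimize

$$J(\mathbf a):=\varphi(x(\tau_1^-),\dots,x(\tau_{N+1}^-))\quad\text{subject to}\quad c_z(x(s_z))\le0,\quad z\in Z.\tag{2.2}$$

Here $Z$ is any index set, possibly empty, and $s_z\in[0,1]$. Thus running and terminal constraints are both included. Integral costs and switching costs are included as additional components of the state.

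Vectors carry the maximum norm, and derivatives the induced norms. We write $|\cdot|_2$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm on $[0,1]$.

**(C1)** The function $h$ is continuous. For each fixed choice of control values, $f$ and $G$ are Borel functions, continuous in $s$, bounded for bounded $x$, and continuously differentiable in $x$ with bounded derivative.

Successive approximation on one interval after another gives a unique bounded solution $x^{\mathbf a}$, as in [BS1, section 3]. It is continuous on each $(\tau_{i-1},\tau_i]$, so we write $x(\tau_i)$ for $x(\tau_i^-)$. We fix a convex set $X$ containing the values of all these solutions.

Let $\mathbf a^*$ be an optimal policy, with control $u^*$ and state $x^*$, and set

$$f^*(s,t,x):=f(s,t,x,u^*(t)),\qquad G_i^*(s,x):=G(s,\tau_i,x,a_i^*,a_{i+1}^*).$$

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive, it satisfies $\omega(Bt)\le B\omega(t)$ for $B\ge1$, and $\omega(t)\ge t$ on $[0,1]$. We fix two moduli $\omega$ and $\chi$. A $C^1$ function $F$ is called *$B$-regular* if

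$$|F'(x)|\le B,\qquad |F'(x)-F'(x')|\le B\,\omega(|x-x'|)$$

on $X$ (on $X^{N+1}$ in the case of $\varphi$).

**(C2)** The functions $f^*(s,t,\cdot)$, $\varphi$ and $c_z$ are $M$-regular. Each $G_i^*(s,\cdot)$ is $M_i$-regular, and $\sum_iM_i\le M$.

To measure the influence of the control, we introduce

$$\Delta f_i(s,t,x;a):=f(s,t,x,a)-f^*(s,t,x),\qquad \tau_{i-1}<t\le\tau_i,\quad s\ge t,$$

$$\Delta G_i(s,x;a,b):=G(s,\tau_i,x,a,b)-G_i^*(s,x),\qquad s\ge\tau_i.$$

For $i=N+1$, all impulse terms are zero and the argument $b$ is ignored. For either of these functions $F$, let

$$[F]_0:=\sup|F|,\qquad [F]_1:=\sup|F_x|,\qquad [F]_2:=\sup\frac{|F(s,\cdot)-F(s',\cdot)|}{\chi(|s-s'|)},$$

where the suprema are over $x\in X$ and the time variables. Put

$$w_i^k(a,b):=(\tau_i-\tau_{i-1})[\Delta f_i]_k+[\Delta G_i]_k,\qquad w_i:=w_i^0+w_i^1+w_i^2,$$

$$\rho_k(\mathbf a):=\sum_{i}w_i^k(a_i,a_{i+1}),\qquad \rho:=\rho_0+\rho_1+\rho_2.$$

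The number $\rho(\mathbf a)$ serves as the distance from $\mathbf a$ to $\mathbf a^*$.

**(C3)** There is $\eta>0$ such that $w_i(a,b)\le\eta$ for all $i$, $a\in U_i$, $b\in U_{i+1}$.

Throughout, $C$ denotes constants depending only on $n$ and $M$.

**Remark 2.1.** If the control sets are compact and $f,G,f_x,G_x$ are continuous, then (C3) holds for some $\chi$ and $\eta$, with $X$ a ball. If the intervals and the impulses have size $O(1/N)$ in the above norms, then $\eta=O(1/N)$ and $\rho=O(1)$. Large impulses are not excluded, because only their dependence on the control enters $\eta$. Moreover, each $U_i$ may be replaced by any subset containing $a_i^*$. ///

## 3. The linear equation and its dual.

For bounded Borel functions $y$, define

$$(Ay)(s):=\int_0^sf_x^*(s,t,x^*(t))y(t)\,dt+\sum_{i:\,0<\tau_i<s}G^*_{i,x}(s,x^*(\tau_i))y(\tau_i).$$

For finite measures $\Psi$ on $[0,1]$ whose values are row vectors, define

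$$(A^*\Psi)(dt):=\Big[\int_{(t,1]}\Psi(ds)f_x^*(s,t,x^*(t))\Big]dt+\sum_{i=1}^N\Big[\int_{(\tau_i,1]}\Psi(ds)G_{i,x}^*(s,x^*(\tau_i))\Big]\delta_{\tau_i}(dt).$$

We write $\langle\Psi,y\rangle:=\int\Psi(ds)y(s)$, and $\|\Psi\|$ for the total variation norm. The measure $m:=M\,dt+\sum_iM_i\delta_{\tau_i}$ has mass at most $2M$.

**Lemma 3.1.** (a) If $y$ is bounded and $|y(s)|\le B+\int_{[0,s)}|y|\,dm$ for all $s$, then $\|y\|\le e^{2M}B$.

(b) For every bounded Borel function $v$ and every finite measure $\pi$, the equations

$$y=v+Ay,\qquad \Psi=-\pi+A^*\Psi\tag{3.1}$$

have unique solutions. They satisfy $\|y\|\le e^{2M}\|v\|$, $\|\Psi\|\le e^{2M}\|\pi\|$, and

$$\langle\Psi,v\rangle=-\langle\pi,y\rangle.\tag{3.2}$$

*Proof:* The $k!$ permuted copies of the set $\{t_1>\dots>t_k\}$ are disjoint, so its $m^{\otimes k}$-measure is at most $(2M)^k/k!$. Iteration gives (a). Since $|Ay(s)|\le\int_{[0,s)}|y|\,dm$, it also gives $\|A^k\|\le(2M)^k/k!$.

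By Fubini's theorem, $\langle A^*\Psi,y\rangle=\langle\Psi,Ay\rangle$, so the powers of $A^*$ obey the same bound. Both equations are therefore solved by Neumann series. Finally,

$$\langle\Psi,v\rangle=\langle\Psi,y-Ay\rangle=\langle\Psi-A^*\Psi,y\rangle=-\langle\pi,y\rangle.\qquad ///$$

## 4. Variational equations.

We linearize in the state and keep finite differences in the control. Set

$$e_i(s;a,b):=\int_{(\tau_{i-1},\tau_i]\cap[0,s]}\Delta f_i(s,t,x^*(t);a)\,dt+\mathbf 1_{\{s>\tau_i\}}\Delta G_i(s,x^*(\tau_i);a,b),$$

$$e^{\mathbf a}:=\sum_ie_i(\cdot\,;a_i,a_{i+1}),\qquad y^{\mathbf a}:=(I-A)^{-1}e^{\mathbf a}.$$

Then $e_i$ vanishes on $[0,\tau_{i-1}]$, and

$$\|e_i\|\le w_i,\qquad |e_i(s)-e_i(s')|\le w_i\,\chi(|s-s'|)\quad\text{for }s,s'>\tau_i.\tag{4.1}$$

We adjoin an index $0$ for the cost, and write $Z_0:=Z\cup\{0\}$ and

$$\Phi_0(x):=\varphi(x(\tau_1),\dots,x(\tau_{N+1}))-J(\mathbf a^*),\qquad \Phi_z(x):=c_z(x(s_z))\quad(z\in Z).$$

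Put $\Phi_z^*:=\Phi_z(x^*)\le0$ and $L_z(\mathbf a):=\Phi_z'(x^*)y^{\mathbf a}$. Optimality implies

$$\sup_{z\in Z_0}\Phi_z(x^{\mathbf a})\ge0\quad\text{for every policy }\mathbf a,\tag{4.2}$$

since otherwise $\mathbf a$ would be feasible and cheaper than $\mathbf a^*$.

**Lemma 4.1.** For every policy $\mathbf a$ and every $z\in Z_0$,

$$|\Phi_z(x^{\mathbf a})-\Phi_z^*-L_z(\mathbf a)|\le C\rho_0(\mathbf a)\big[\rho_1(\mathbf a)+\omega(\rho_0(\mathbf a))\big].\tag{4.3}$$

*Proof:* Write $\xi:=x^{\mathbf a}-x^*=R_1+R_2$. Here $R_1$ is defined like $e^{\mathbf a}$, with $x^{\mathbf a}$ in place of $x^*$, and

$$R_2(s):=\int_0^s[f^*(s,t,x^{\mathbf a}(t))-f^*(s,t,x^*(t))]\,dt+\sum_{0<\tau_i<s}[G_i^*(s,x^{\mathbf a}(\tau_i))-G_i^*(s,x^*(\tau_i))].$$

We have $\|R_1\|\le\rho_0$ and $|R_2(s)|\le\int_{[0,s)}|\xi|\,dm$. Hence $\|\xi\|\le e^{2M}\rho_0$ by Lemma 3.1(a). The mean value formula gives

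$$\|R_1-e^{\mathbf a}\|\le\rho_1\|\xi\|,\qquad \|R_2-A\xi\|\le2M\|\xi\|\,\omega(\|\xi\|).$$

By Lemma 3.1(b), $\|\xi-y^{\mathbf a}\|\le C\rho_0[\rho_1+\omega(\rho_0)]$. The left side of (4.3) is at most $M\|\xi\|\omega(\|\xi\|)+M\|\xi-y^{\mathbf a}\|$. ///

## 5. Splicing of policies.

In this section we imitate a convex combination of policies by a single policy. We use the partial coloring theorem of Lovett and Meka.

**Lemma 5.1** ([LM]). Let $v_j$ be finitely or countably many vectors in $\mathbb R^q$, and let $\lambda_j\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le q/16$. For each $\xi^0\in[-1,1]^q$ there is $\xi\in[-1,1]^q$, with at least $q/2$ coordinates equal to $\pm1$, such that

$$|(\xi-\xi^0)\cdot v_j|\le\lambda_j|v_j|_2\quad\text{for all }j.$$

In [LM] the family is finite and the coordinates are arbitrarily close to $\pm1$. The form above follows by compactness of the cube.

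**Lemma 5.2.** Let $\psi$ be a modulus for which

$$E(Q):=\frac1Q+\frac1{\sqrt Q}\int_0^\infty\psi\Big(\frac{e^{-r^2}}Q\Big)dr$$

is finite. Let $\hat t:[0,\Lambda]\to[0,1]$ be measurable, and let $F:[0,\Lambda]\times[0,1]\to\mathbb R^d$ be measurable in its first variable. Suppose that $|F|\le1$ and

$$|F(t,s)-F(t,s')|\le\psi(s'-s)+\mathbf 1_{\{s\le\hat t(t)<s'\}}\quad\text{for }s<s'.\tag{5.1}$$

Then for each integer $Q\ge1$ there is a step function $\zeta:[0,\Lambda]\to\{-1,1\}$, with at most $2Q$ jumps, such that

$$\sup_s\Big|\int_0^\Lambda\zeta(t)F(t,s)\,dt\Big|\le C_d\,\Lambda E(Q).$$

The constant $C_d$ depends only on $d$.

*Proof: One rounding step.* Suppose that $q$ disjoint intervals $B_1,\dots,B_q$ of length $\ell$ carry values $\xi_i^0\in(-1,1)$. We claim that these can be changed to values $\xi_i\in[-1,1]$, at least half of them equal to $\pm1$, so that

$$\sup_s\Big|\sum_i(\xi_i-\xi_i^0)\int_{B_i}F(t,s)\,dt\Big|\le C_d\,\ell\,qE(q).\tag{5.2}$$

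If $q<32d$, take all $\xi_i=1$ and use $qE(q)\ge1$. Otherwise put $p:=\lfloor q/(32d)\rfloor\ge q/(64d)$.

Let $\nu$ be the image under $\hat t$ of normalized Lebesgue measure on $\bigcup B_i$. Define the increasing function $\vartheta(s):=\frac12[s+\nu([0,s))]\in[0,1]$. For each of the $d$ components of $F$, let $v(s)\in\mathbb R^q$ be the vector of its integrals over the $B_i$. For $s<s'$,

$$\sum_i\big|B_i\cap\hat t^{-1}([s,s'))\big|^2\le\ell^2q\,\nu([s,s')).$$

Together with (5.1), this gives

$$|v(s)-v(s')|_2\le2\ell\sqrt q\,\big(\psi(r)+\sqrt r\big)\quad\text{if }|\vartheta(s)-\vartheta(s')|\le r.\tag{5.3}$$

For $j\ge0$, let $n_j:=4^{2^j-1}$ and $r_j:=1/(pn_j)$. Partition $[0,1]$ into $pn_j$ intervals of length $r_j$; these partitions are nested. Choose one point in each nonempty preimage under $\vartheta$ of such an interval, and let $P_js$ be the point chosen in the preimage containing $s$. By (5.3),

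$$v(s)=v(P_0s)+\sum_{j\ge1}[v(P_js)-v(P_{j-1}s)].$$

As $s$ and the component vary, the $j$-th term takes at most $dpn_j$ values. Give the terms with $j=0$ the threshold $0$, and the others the threshold

$$\lambda_j:=4\sqrt{\log(2^jn_j)}\le C2^{j/2}.$$

The sum in Lemma 5.1 is then at most $2dp\le q/16$. The lemma provides $\xi$ for which the left side of (5.2) is at most

$$C\ell\sqrt q\sum_{j\ge0}2^{j/2}\big(\psi(r_j)+\sqrt{r_j}\big).$$

The square roots contribute at most $C_d\ell$. Also, $r_j\le C_de^{-r^2}/q$ for $2^{(j-1)/2}\le r\le2^{j/2}$, so

$$\sum_{j\ge0}2^{j/2}\psi(r_j)\le C_d\int_0^\infty\psi(e^{-r^2}/q)\,dr.$$

This proves (5.2).

*Iteration.* Divide $[0,\Lambda]$ into $Q$ equal intervals, each with value $0$. Call an interval *undecided* if its value is not $\pm1$. At stage $k=0,1,\dots$ there will be at most $Q_k:=2^{-k}Q$ undecided intervals, each of length $2^{-k}\Lambda/Q$.

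While more than $Q_k/4$ intervals are undecided, apply the rounding step to them. This happens at most twice. Then bisect the remaining undecided intervals, keeping their values, and pass to stage $k+1$. The process ends once $Q_k<1$. The number of division points is at most $Q+\sum_kQ_k/4\le2Q$.

For $Q_k/4<q\le Q_k$, concavity gives $\psi(e^{-r^2}/q)\le(Q/q)\psi(e^{-r^2}/Q)$. Therefore

$$qE(q)\le\sqrt{Q/q}\;QE(Q)\le2^{1+k/2}QE(Q).$$

By (5.2), stage $k$ changes the integral by at most $C_d2^{-k/2}\Lambda E(Q)$. The initial integral is zero, and summation over $k$ completes the proof. ///

**Theorem 5.1.** Let $K\ge1$ be an integer and $\theta\ge K\eta$. Let $\mathbf a^k$ be finitely many policies, with weights $p_k\ge0$ such that $\sum p_k=1$ and $\sum p_k\rho(\mathbf a^k)\le\theta$. Then there is a policy $\mathbf a$ with

$$\rho(\mathbf a)\le C\theta,\qquad \Big\|e^{\mathbf a}-\sum_kp_ke^{\mathbf a^k}\Big\|\le C\big[\theta D(K)+K\eta\big].\tag{5.4}$$

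*Proof: Smoothing.* Put $r_*:=e^{-K}/K$, so that $\chi(r_*)\le D(K)\le2$. Let $\tilde e_i(s):=0$ for $s\le\tau_i$, and

$$\tilde e_i(s;a,b):=\frac1{r_*}\int_0^{r_*}e_i(\min\{s+t,1\};a,b)\,dt\quad\text{for }s>\tau_i.$$

Each $s$ lies in at most one interval $(\tau_{i-1},\tau_i]$. Hence, by (4.1), the sum $\tilde e^{\mathbf a}$ of these functions satisfies

$$\|e^{\mathbf a}-\tilde e^{\mathbf a}\|\le D(K)\rho(\mathbf a)+\eta.\tag{5.5}$$

On $(\tau_i,1]$, the function $\tilde e_i$ has modulus of continuity $w_i\psi$, where

$$\psi(t):=\min\{\chi(t),\,t\chi(r_*)/r_*\}.$$

This $\psi$ is a modulus. Splitting the integral that defines $E(K)$ at $r=\sqrt K$, we find

$$E(K)\le D(K)+\frac{\chi(r_*)}{\sqrt K}\int_{\sqrt K}^\infty e^{K-r^2}dr\le2D(K).$$

Since $\sqrt Q\,E(Q)$ is nonincreasing, the integers $K_l:=\lceil(3/2)^lK\rceil$ satisfy

$$\sum_{l\ge1}E(K_l)\le CD(K),\qquad \sum_{l\ge1}2^{-l}K_l\le CK.\tag{5.6}$$

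Consider the $\mathbb R^{n+1}$-valued functions

$$V_i(\mathbf a):=\big(\tilde e_i(\cdot\,;a_i,a_{i+1}),\,w_i(a_i,a_{i+1})\big),\qquad V(\mathbf a):=\sum_iV_i(\mathbf a)=(\tilde e^{\mathbf a},\rho(\mathbf a)).$$

Approximate the $p_k$ by dyadic weights. This gives a list of $2^{l_0}$ policies, with repetitions, over which the mean of $V$ is within $\eta$ of $\sum p_kV(\mathbf a^k)$.

*Halving.* Suppose we have a list of $2^l$ policies, $l\ge1$. Let $\bar V_l$ and $\bar\rho_l$ be the means of $V$ and $\rho$ over it. We construct a list of $2^{l-1}$ policies such that

$$\|\bar V_{l-1}-\bar V_l\|\le C\big[\bar\rho_lE(K_l)+2^{-l}K_l\eta\big].\tag{5.7}$$

Arrange the list in pairs $(\mathbf b^j,\mathbf c^j)$. For each $(j,i)$ take an interval $I_{ji}$ of length

$$w_i(b_i^j,b^j_{i+1})+w_i(c_i^j,c^j_{i+1})\le2\eta.$$

Lay these intervals end to end in lexicographic order. Their total length is $\Lambda=2^l\bar\rho_l$. We may assume $\Lambda>0$, since otherwise any half of the list will do. On each nondegenerate $I_{ji}$ put

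$$F:=\frac{V_i(\mathbf b^j)-V_i(\mathbf c^j)}{|I_{ji}|},\qquad \hat t:=\tau_i.$$

Lemma 5.2 applies with $d=n+1$ and $Q=K_l$. Take $\zeta$ right-continuous, and let $\zeta_{ji}$ be its value at the left endpoint of $I_{ji}$. The sequence $\zeta_{ji}$ has at most $2K_l$ changes of sign, and $\zeta$ is constant in the interior of all but at most $2K_l$ of the intervals. Therefore

$$\Big\|\sum_{j,i}\zeta_{ji}[V_i(\mathbf b^j)-V_i(\mathbf c^j)]\Big\|\le C\Lambda E(K_l)+8K_l\eta.\tag{5.8}$$

Define the policy $\mathbf d^j$ by $d_i^j:=b_i^j$ if $\zeta_{ji}=1$, and $d_i^j:=c_i^j$ otherwise. If $i=N+1$ or $\zeta_{ji}=\zeta_{j,i+1}$, then

$$2V_i(\mathbf d^j)=V_i(\mathbf b^j)+V_i(\mathbf c^j)+\zeta_{ji}[V_i(\mathbf b^j)-V_i(\mathbf c^j)].$$

For the remaining pairs $(j,i)$, at most $2K_l$ in number, the two sides differ by at most $4\eta$. Sum over $(j,i)$, use (5.8), and divide by $2^l$. This gives (5.7) for the list $(\mathbf d^j)$.

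*Conclusion.* Repeat the halving until one policy $\mathbf a$ remains. The last component of (5.7) gives

$$\bar\rho_{l-1}\le(1+CE(K_l))\bar\rho_l+C2^{-l}K_l\eta.$$

By (5.6), $\bar\rho_l\le C(\theta+K\eta)\le C\theta$ for all $l$. Summing (5.7) and using (5.5), we obtain (5.4). ///

## 6. Maximum principle.

A *multiplier* is a family $\mu=(\mu_z)_{z\in Z_0}$ of nonnegative numbers, finitely many of them nonzero, with $\sum\mu_z=1$. Its *co-state* is the solution $\Psi$ of

$$\Psi=-\pi+A^*\Psi,\qquad \pi:=\mu_0\sum_{k=1}^{N+1}\varphi_{x_k}\delta_{\tau_k}+\sum_{z\in Z}\mu_z\,c_z'(x^*(s_z))\,\delta_{s_z},\tag{6.1}$$

where $\varphi_{x_k}$ is evaluated along $x^*$. The *Hamiltonian* is $H(\mathbf a):=\sum_{i=1}^{N+1}H_i(a_i,a_{i+1})$, with

$$H_i(a,b):=\int_{\tau_{i-1}}^{\tau_i}\int_{(t,1]}\Psi(ds)f(s,t,x^*(t),a)\,dt+\int_{(\tau_i,1]}\Psi(ds)G(s,\tau_i,x^*(\tau_i),a,b).$$

The *defect* is

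$$\mathcal D_\mu(\mathbf a):=H(\mathbf a)-H(\mathbf a^*)+\sum_{z\in Z}\mu_z\,|c_z(x^*(s_z))|.$$

The exact maximum condition and complementary slackness together would say that $\mathcal D_\mu\le0$. By Fubini's theorem and (3.2),

$$H_i(a,b)-H_i(a_i^*,a_{i+1}^*)=\langle\Psi,e_i(\cdot\,;a,b)\rangle,\qquad \mathcal D_\mu(\mathbf a)=-\sum_{z\in Z_0}\mu_z[\Phi_z^*+L_z(\mathbf a)].\tag{6.2}$$

**Theorem 6.1.** (Maximum principle with defect.) Let $\mathbf a^*$ be optimal for (2.1), (2.2), and assume (C1)–(C3). There is a constant $C$, depending only on $n$ and $M$, with the following properties.

(a) Let $K\ge1$ be an integer, $0<\theta\le1$, and $\varepsilon:=D(K)+\omega(\theta)+K\eta/\theta$. Then there is a multiplier $\mu$ such that

$$\mathcal D_\mu(\mathbf a)\le C\varepsilon\,[\rho(\mathbf a)+\theta]\tag{6.3}$$

for every policy $\mathbf a$, feasible or not. In particular, some multiplier satisfies

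$$\mathcal D_\mu(\mathbf a)\le C\delta(\eta)\,[\rho(\mathbf a)+1]\quad\text{for every policy }\mathbf a.\tag{6.4}$$

(b) If $Z$ is empty, so that $\mu_0=1$, then for every policy $\mathbf a$ and every $0<\theta\le1$,

$$H(\mathbf a)-H(\mathbf a^*)\le C\rho_0(\mathbf a)\,[\rho_1(\mathbf a)+\omega(\rho_0(\mathbf a))],\tag{6.5}$$

$$H(\mathbf a)-H(\mathbf a^*)\le C\,[\omega(\theta)+\eta/\theta]\,\rho(\mathbf a).\tag{6.6}$$

*Proof:* (a) If $K\eta>\theta$, then $\varepsilon>1$, and the multiplier with $\mu_0=1$ works because $|L_0(\mathbf a)|\le C\rho(\mathbf a)$. So assume $K\eta\le\theta$. For a finite convex combination of policies, write

$$\bar L_z:=\sum_kp_kL_z(\mathbf a^k),\qquad \bar\rho:=\sum_kp_k\rho(\mathbf a^k).$$

Suppose first that $\bar\rho\le\theta$, and let $\mathbf a$ be the policy given by Theorem 5.1. By (5.4) and Lemmas 3.1 and 4.1, uniformly in $z$,

$$|\Phi_z(x^{\mathbf a})-\Phi_z^*-\bar L_z|\le C_1[\theta\omega(\theta)+\theta D(K)+K\eta]=C_1\varepsilon\theta.$$

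Hence, by (4.2),

$$\sup_z(\Phi_z^*+\bar L_z)\ge-C_1\varepsilon\theta.\tag{6.7}$$

For an arbitrary convex combination, put $t:=\theta/(\theta+\bar\rho)$. Multiply its weights by $t$ and give the remaining weight $1-t$ to $\mathbf a^*$. Then (6.7) applies to the new combination. Since $\Phi_z^*\le0$, we have $\Phi_z^*+t\bar L_z\le t(\Phi_z^*+\bar L_z)$. Dividing by $t$, we obtain

$$\sup_z\sum_kp_kR_z(\mathbf a^k)\ge0,\quad\text{where}\quad R_z(\mathbf a):=\Phi_z^*+L_z(\mathbf a)+C_1\varepsilon[\rho(\mathbf a)+\theta].\tag{6.8}$$

Next we reduce to finitely many policies. On $(\tau_{i-1},\tau_i]$, the functions $e_i(\cdot\,;a,b)$ have the common modulus of continuity $\eta\chi(r)+\eta r/(\tau_i-\tau_{i-1})$. Together with (4.1) and the Arzelà–Ascoli theorem, this shows that the set of all $e^{\mathbf a}$ is totally bounded. The function $\rho$ is bounded. Hence there are policies $\mathbf a^1,\dots,\mathbf a^q$ such that, for every $\mathbf a$, some $k$ satisfies

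$$\sup_z|R_z(\mathbf a)-R_z(\mathbf a^k)|\le\varepsilon\theta.$$

The convex hull of the vectors $(R_z(\mathbf a^k))_{k=1}^q$, $z\in Z_0$, meets the open orthant $(-\varepsilon\theta,\infty)^q$. Otherwise separation would give $p_k\ge0$ with $\sum p_k=1$ and $\sup_z\sum_kp_kR_z(\mathbf a^k)\le-\varepsilon\theta$, contrary to (6.8).

Thus some multiplier $\mu$ satisfies $\sum_z\mu_zR_z(\mathbf a^k)>-\varepsilon\theta$ for all $k$. Then $\sum_z\mu_zR_z(\mathbf a)\ge-2\varepsilon\theta$ for all $\mathbf a$, which by (6.2) gives (6.3). Choosing $K$ and $\theta$ with $\varepsilon\le2\delta(\eta)$ gives (6.4).

(b) Inequality (6.5) follows from (4.2), (4.3) and (6.2). It implies (6.6) when $\rho(\mathbf a)\le4\theta$. Also, (6.6) is trivial when $\eta>\theta$.

In the remaining case, divide $\{1,\dots,N+1\}$ into consecutive windows, closing each window as soon as its sum of $w_i(a_i,a_{i+1})$ reaches $\theta$. Each such sum is at most $2\theta$, and there are at most $2\rho(\mathbf a)/\theta$ windows.

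For a window $W$, let $\mathbf a^W$ agree with $\mathbf a$ on $W$ and with $\mathbf a^*$ elsewhere. At most two of its consecutive pairs mix the two policies. So $\rho(\mathbf a^W)\le4\theta$, and by (6.2) and the case already proved,

$$\sum_{i\in W}[H_i(a_i,a_{i+1})-H_i(a_i^*,a_{i+1}^*)]\le H(\mathbf a^W)-H(\mathbf a^*)+C\eta\le C[\theta\omega(\theta)+\eta].$$

Summation over the windows gives (6.6). ///

**Remark 6.1.** Part (b) contains the main theorem of [BS1]. There the control set is compact, the data are $C^1$ in the state and the control, and $\varphi$ may also depend on $\mathbf a$.

Store the integral cost and the vectors $a_i=(\tau_i-\tau_{i-1})^{-1}\int_{\tau_{i-1}}^{\tau_i}u\,dt$ in additional state components, and cut off the data outside a ball containing all trajectories. Then (C1)–(C3) hold for some $M,\omega,\chi,\eta$. For policies $\mathbf a^t=\mathbf a^*+t\boldsymbol\alpha+o(t)$, $t\downarrow0$, we have $\rho_0(\mathbf a^t)=O(t)$ and $\rho_1(\mathbf a^t)\to0$. Hence (6.5) gives

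$$\sum_i\frac{\partial H}{\partial a_i}(\mathbf a^*)\,\alpha_i\le0.$$

By (4.3) and (6.2), the left side is minus the first variation of $J$. This is therefore the necessary condition of [BS1], in its form (6.10). ///

**Remark 6.2.** Part (a) implies a condition at the individual switching times. Let $d_i$ be the supremum of $H(\mathbf a)-H(\mathbf a^*)$ over policies that differ from $\mathbf a^*$ only in the $i$-th place. With the multiplier and the constant of (6.3), we have $d_i\le4C\varepsilon\eta$ for all but at most $\theta/\eta$ indices.

Indeed, changes at $k$ exceptional indices of equal parity have additive effects on $H$, and the resulting policy has $\rho\le2k\eta$. So $4C\varepsilon\eta k\le C\varepsilon(2k\eta+\theta)$, that is, $k\le\theta/(2\eta)$. ///

**Remark 6.3.** If $\omega(t)=t^\alpha$ and $D(K)\asymp K^{-\gamma}$, then balancing the three terms in (1.1) gives, for $\eta\le1$,

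$$\delta(\eta)\asymp\eta^\kappa,\qquad \frac1\kappa=1+\frac1\alpha+\frac1\gamma.$$

For $\chi(t)=t^\beta$, $0<\beta\le1$, we have $\gamma=\min\{1,\frac12+\beta\}$; with $\alpha=1$ this gives the exponents in the abstract. If $\chi(t)\asymp|\log t|^{-b}$ near $0$, with $0<b<\frac12$, then $\gamma=b$. ///

## 7. Sharpness of the defect.

In this section all constants are absolute. We write

$$I(q):=D(q)-\frac1q=\frac1{\sqrt q}\int_0^{\sqrt q}\chi\Big(\frac{e^{-r^2}}q\Big)dr.$$

We first construct a kernel that detects every uneven distribution of the control.

**Lemma 7.1.** Let $q=2^{j_0}$. There are functions $k_1,\dots,k_q$ on $[0,1]$ with

$$\sum_pk_p=0,\qquad |k_p|\le C,\qquad |k_p(s)-k_p(s')|\le C\chi(|s-s'|),$$

such that every $b\in\mathbb R^q$ with $\sum b_p=0$ satisfies

$$\max_{3/4\le s\le1}\sum_pk_p(s)b_p\ge c_0I(q)\sum_p|b_p|.\tag{7.1}$$

Here $c_0\in(0,1]$ is an absolute constant.

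*Proof:* Let $P:=256q$. There are vectors $g_0,\dots,g_{P-1}\in\{-1,1\}^q$ such that

$$\frac1P\sum_\nu|g_\nu\cdot b|\ge\frac14|b|_2\quad\text{for all }b\in\mathbb R^q.\tag{7.2}$$

This is a known fact (cf. [SC]); we recall the argument. For independent random signs and $|b|_2=1$, Khintchine's inequality gives $\mathbb E|g_\nu\cdot b|\ge1/\sqrt3$. By the symmetrization and contraction inequalities [LT, Lemma 6.3 and Theorem 4.12], with further independent signs $\epsilon_\nu$,

$$\mathbb E\sup_{|b|_2=1}\Big|\frac1P\sum_\nu\big(|g_\nu\cdot b|-\mathbb E|g_\nu\cdot b|\big)\Big|\le4\,\mathbb E\Big|\frac1P\sum_\nu\epsilon_\nu g_\nu\Big|_2\le4\sqrt{q/P}=\frac14.$$

So some realization satisfies (7.2).

For $0\le j\le j_0$, divide $\{1,\dots,q\}$ into $2^j$ blocks of equal size, the blocks of level $j$. Call them $B_r$, $2^j\le r<2^{j+1}$, and write $j(r):=j$. Put $\chi_j:=\chi(16^{-2^j}/q)$ for $j\le j_0$, and $\chi_{j_0+1}:=0$. For $0\le\nu<P$ and digits $d_1,\dots,d_{2q-1}\in\{0,1\}$, define

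$$s:=\frac34+\frac1{4P}\Big(\nu+\sum_rd_r4^{-r}\Big),\qquad k_p(s):=g_{\nu,p}\sum_{r:\,p\in B_r}(-1)^{d_r}\big(\chi_{j(r)}-\chi_{j(r)+1}\big).$$

Suppose that two such points first differ in a digit of level $j$, where different values of $\nu$ count as level $0$. Then $|s-s'|\ge16^{-2^j}/(6P)$, and so

$$|k_p(s)-k_p(s')|\le2\chi_j\le C\chi(|s-s'|).$$

Extend $k_p$ to $[0,1]$ as the minimum of $k_p(s')+C\chi(|s-s'|)$ over these points $s'$. By subadditivity the extension has the same modulus of continuity. Then subtract the mean over $p$, which does not affect (7.1).

For fixed $\nu$, choose the digits so that each block contributes a nonnegative amount to the sum in (7.1). Average over $\nu$, and apply (7.2) to the restriction of $b$ to each block. By the Cauchy–Schwarz inequality, the maximum in (7.1) is at least

$$\frac14\sum_{j}(\chi_j-\chi_{j+1})\sqrt{\frac{2^j}q}\,\sum_p|b_p|\ \ge\ \frac{1-2^{-1/2}}{4\sqrt q}\sum_j2^{j/2}\chi_j\,\sum_p|b_p|.$$

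Finally, $\chi(e^{-r^2}/q)\le16\chi_0$ for $r\le2$, and $\chi(e^{-r^2}/q)\le\chi_j$ for $2^{j+2}\le r^2\le2^{j+3}$. Hence $\sqrt q\,I(q)\le C\sum_j2^{j/2}\chi_j$. ///

**Theorem 7.1.** There are absolute constants $c,C_0>0$ with the following property. For all moduli $\omega,\chi$ and every $N\ge2$, there is a problem (2.1), (2.2) with $n\le4$, at most three control values, and a unique optimal policy, such that (C1)–(C3) hold with $M=C_0$ and $\eta=C_0/N$, and

$$\max_{\mathbf a}\mathcal D_\mu(\mathbf a)\ge c\,\delta(\eta)\quad\text{for every multiplier }\mu.$$

Since $\rho\le2C_0$ in such a problem, (6.4) is optimal up to a constant factor.

*Proof:* Put $\sigma:=1/N$ and $\delta_0:=\delta(\sigma)/4\in(0,1]$. Since $\delta(C_0\sigma)\le C_0\delta(\sigma)$ for $C_0\ge1$, it suffices to bound the defect below by a constant multiple of $\delta_0$.

Choose $\theta\in(0,1]$ with $\omega(\theta)=\delta_0$. Let $q$ be the largest power of $2$ not exceeding $\max\{1,\delta_0\theta N\}$. Then

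$$q\le N,\qquad q\sigma>\delta_0\theta/2,\qquad D(q)\ge\delta_0.\tag{7.3}$$

The last inequality is clear for $q=1$. For $q\ge2$ it follows from

$$4\delta_0\le D(q)+\omega(\theta)+q\sigma/\theta\le D(q)+2\delta_0.$$

Thus either $1/q\ge\delta_0/2$ or $I(q)\ge\delta_0/2$.

Let $\Omega(v):=\int_0^{|v|}\omega(t)\,dt$. By concavity, $\Omega(v)\ge v\omega(v)/2$ for $v\ge0$. So for $0<\varepsilon\le\delta_0/2$ and $v\ge0$,

$$\Omega(v)<\varepsilon v\ \Longrightarrow\ v<\theta,\qquad\text{and hence}\qquad \varepsilon v-\Omega(v)\le\varepsilon\theta.\tag{7.4}$$

In both cases we take $f=0$, $h=0$, $\tau_i=i/(2N)$, and impulses independent of $x$. One state component $S$ receives the impulse $\sigma|a_i-a_{i+1}|$ at each $\tau_i$. State components without an argument are evaluated at $s=1$. We shall show that the zero policy, which is feasible and has cost $0$, is the only optimal one. Then $x^*=0$ and $y^{\mathbf a}=x^{\mathbf a}$, and (C1)–(C3) hold as stated, with $X$ a fixed cube.

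*Case 1: $1/q\ge\delta_0/2$.* By (7.3), $\sigma>\delta_0^2\theta/4$. Put $\varepsilon:=\delta_0/4$, $N_1:=\lfloor N/2\rfloor$ and $U_i:=\{-1,0,1\}$. For $i\le N_1$, a component $v_1$ receives the impulse $\sigma|a_i|$. For $N_1<i\le N$, components $v_2$ and $y$ receive $\sigma|a_i|$ and $\sigma a_i$, respectively. We minimize

$$J=S-\varepsilon v_2+\Omega(v_1)+\Omega(v_2)\quad\text{subject to}\quad \pm y(s)-\varepsilon v_1(s)\le0\quad(s>\tau_{N_1}).$$

Let a feasible policy have $J\le0$. If $v_2=0$, then $S=v_1=0$, and the policy is zero.

Suppose $v_2>0$, and let $R$ be the number of maximal runs of equal nonzero values among $a_{N_1+1},\dots,a_N$. By the constraint, $v_1>0$, and each run contributes at most $2\varepsilon v_1\le1/4$ to $v_2$. So $R\ge v_2/(2\varepsilon v_1)$, and no run fills the whole range. Distinct control values satisfy $|a-b|=|a|+|b|$, and therefore

$$S\ge\sigma R\ge\frac{\sigma v_2}{2\varepsilon v_1}.$$

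The numbers $S$, $\Omega(v_1)$, $\Omega(v_2)$ are positive, so each is less than $\varepsilon v_2$. By (7.4), $v_2<\theta$. Then $\Omega(v_1)<\varepsilon\theta\le\Omega(\theta)$, so $v_1<\theta$. Now $S<\varepsilon v_2$ gives $\sigma<2\varepsilon^2\theta=\delta_0^2\theta/8$, a contradiction. Thus the zero policy is the unique optimum.

All $\Phi_z^*$ vanish. For every $z\in Z_0$, the mean of $L_z$ over the two constant policies $\pm1$ is at most $-\varepsilon/3$. By (6.2), one of these two policies has defect at least $\varepsilon/3$, whatever the multiplier.

*Case 2: $I(q)\ge\delta_0/2$.* Put $\varepsilon:=c_0\delta_0/8$, $N':=q\lfloor N/q\rfloor\ge N/2$ and $U_i:=\{0,1\}$. Divide $\{1,\dots,N'\}$ into $q$ equal cells of consecutive indices. For $i$ in cell $p$, components $v$ and $y$ have the impulse kernels $\sigma a_i$ and $\sigma a_ik_p(s)$, with $k_p$ from Lemma 7.1. We minimize

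$$J=S-\varepsilon v+\Omega(v)\quad\text{subject to}\quad y(s)-\varepsilon v(s)\le0\quad(\tfrac34\le s\le1),\qquad v-\tfrac14\sigma N'\le0.$$

A nonzero policy with $v=0$ has $J=S>0$. Consider a feasible policy with $v>0$. Let $v_p$ be the contribution of cell $p$ to $v$, and put $b_p:=v_p-v/q$. Then $y(s)=\sum_pk_p(s)b_p$ for $s\ge3/4$.

If at least half of the $v_p$ vanished, then $\sum|b_p|\ge v$. By (7.1) we would have $\max y\ge c_0\delta_0v/2>\varepsilon v$, which violates the running constraint. So more than $q/2$ cells contain the value $1$. By the last constraint, at most $q/4$ cells contain only that value. Hence more than $q/4$ cells contain a switching, and (7.3), (7.4) give

$$J>\frac{\sigma q}4-\varepsilon\theta>\frac{\delta_0\theta}8-\varepsilon\theta\ge0.$$

Thus the zero policy is the unique optimum.

For the constant policy $\mathbf 1$ we have $S=0$, $v=\sigma N'\ge1/2$, and $y=0$ on $[3/4,1]$. Consequently

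$$\Phi_z^*+\tfrac18L_z(\mathbf 1)\le-\varepsilon/16\quad\text{for all }z\in Z_0.$$

By (6.2), $\frac18\mathcal D_\mu(\mathbf 1)+\frac78\mathcal D_\mu(\mathbf 0)\ge\varepsilon/16$ for every multiplier. ///

## 8. Application to impulsive differential equations.

Let $h$ be constant, and let $f$ and $G$ be independent of $s$. Then (2.1) becomes

$$\dot x=f(t,x,u),\qquad x(\tau_i^+)=x(\tau_i^-)+G(\tau_i,x(\tau_i^-),a_i,a_{i+1}).\tag{8.1}$$

The function $p(t):=\Psi((t,1])$ is right-continuous. Evaluating (6.1) on $(t,1]$, we find

$$p(t)=-\pi((t,1])+\int_t^1p(r)f_x(r,x^*(r),u^*(r))\,dr+\sum_{i:\,t<\tau_i<1}p(\tau_i^+)G_x(\tau_i,x^*(\tau_i^-),a_i^*,a_{i+1}^*).\tag{8.2}$$

The terms of the Hamiltonian take the form

$$H_i(a,b)=\int_{\tau_{i-1}}^{\tau_i}p(t)f(t,x^*(t),a)\,dt+p(\tau_i^+)G(\tau_i,x^*(\tau_i^-),a,b).\tag{8.3}$$

**Theorem 8.1.** Let $\mathbf a^*$ be optimal for (8.1), (2.2). Assume (C1)–(C3) with $\omega(t)=t$ and $\eta\le1$. Then there is a multiplier $\mu$ such that, with $p$ and $H_i$ given by (8.2) and (8.3), every policy satisfies

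$$\sum_{i=1}^{N+1}[H_i(a_i,a_{i+1})-H_i(a_i^*,a_{i+1}^*)]+\sum_{z\in Z}\mu_z|c_z(x^*(s_z))|\le C\eta^{1/3}\big[\rho(\mathbf a)+\eta^{1/3}\big].$$

The leading factor $\eta^{1/3}$ cannot be replaced by $o(\eta^{1/3})$ uniformly over such problems, even with linear constraints and a quadratic cost.

*Proof:* The kernels do not depend on $s$, so we may take $\chi(t)=t$. Then $I(K)\le1/K$, $D(K)\le2/K$ and $\delta(\eta)\asymp\eta^{1/3}$. The inequality is (6.3) with $K=\lceil\eta^{-1/3}\rceil$ and $\theta=\eta^{1/3}$.

Since $1/q\ge D(q)/2$, Case 1 always applies in the proof of Theorem 7.1. The example constructed there has the form (8.1), with linear constraints and $\Omega(v)=v^2/2$. ///
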